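# Short Proofs of the Tight Bounds for Fairness-Aware Learning from Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konstantinov and Lampert determined the cost of malicious data corruption in fair classification. If a small fraction $\alpha$ of the sample is corrupted and the rarer protected group has mass $p_0$, the unavoidable excess risk is of order $\alpha$ and the unavoidable excess unfairness is of order $\alpha/p_0$. We give a short proof that covers all nine of their theorems, for the same learners and with equal or better constants. The lower bounds follow from exchanging two input bits. The upper bounds follow from one inequality for conditional probabilities, which handles corruption and sampling error together. We use only Sauer's lemma and the Chernoff bounds without proof. The argument also settles two points left open in the original paper: it removes a superfluous factor from a lower bound for equal opportunity, and it shows that the rates stay tight under nasty noise.

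## 1. Introduction

Group fairness is usually enforced by comparing a classifier's acceptance rates across groups in the training set. When a group is small, a few altered records can change its rate considerably, so the comparison is sensitive to unreliable data.

Konstantinov and Lampert (2022), henceforth KL, quantified this effect for demographic parity and equal opportunity under malicious noise. Their main result is that the irreducible excess risk is $\Theta(\alpha)$ and the irreducible excess unfairness is $\Theta(\alpha/p_0)$. It consists of four lower bounds and five upper bounds.

Their lower bounds use four tables of probabilities, each with its own adversary and case distinction. Their upper bounds must deal with the fact that an empirical acceptance rate has a random denominator which the adversary can alter. To do so, KL introduce an auxiliary estimator on the uncorrupted points, bound the group counts, and optimize over the division of the adversary's budget between the groups. They then condition on the index sets of the groups and adapt symmetrization to ratios. Their fast rate needs a further concentration analysis.

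**Contributions.** We replace these steps by three observations.

1. If the input consists of two bits that rarely differ, the adversary can conceal their order. Each lower bound then amounts to choosing the two bits.
2. Centering a conditional probability at its *empirical* value cancels the empirical denominator. What remains is the deviation of two ordinary frequencies, divided by the *true* group mass.
3. The equal opportunity violation of any classifier is at most its risk divided by $p_0$. The fast rate for fairness therefore follows from the fast rate for accuracy.

The table matches our statements to those in the main text of KL's journal version.

| Here | KL | Difference |
|---|---|---|
| Theorem 1 | Theorem 1 | none |
| Theorem 2 | Theorem 2 | four inputs suffice instead of five |
| Theorem 3 | Theorems 3, 4 | the factor $1-p_0/p_1$ is removed |
| Theorem 4 | Theorems 5, 6 | nasty noise; one sample size condition is dropped |
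| Theorem 5 | Theorems 7, 8 | nasty noise; one sample size condition is dropped |
| Theorem 6 | Theorem 9 | nasty noise; smaller error; fewer samples |

## 2. Related work

**Fairness and data corruption.** The problem, the learners and the rates are due to KL. Our hard instances for demographic parity are theirs in different coordinates, and the instance for Theorem 2 is a small variant of theirs. Blum et al. (2023) bound the change in a group's acceptance rate under contamination, at the population level, and study randomized improper classifiers. Celis et al. (2021) give finite-sample guarantees under nasty noise for ratio-type fairness measures. Their error depends on an assumed lower bound on probabilities such as $\mathbb P(h^*(X)=1,A=a)$, where $h^*$ is the optimal fair classifier, rather than on the group masses alone.

**Learning against an adversary.** Malicious noise was introduced by Valiant (1985) and nasty noise by Bshouty et al. (2002). Like KL, we use the method of induced distributions of Kearns and Li (1993). We apply it in the total variation form found in Chen et al. (2018). The accuracy half of Theorem 6 is also the argument of Kearns and Li, as used by KL. For optimal error rates in both noise models without a fairness objective, see Blanc (2026).

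**Uniform convergence.** Lemma 2 is a variant of the folklore fact that conditioning on an event $G$ inflates total variation distance by a factor of order at most $1/\mathbb P(G)$. Lemma 3 is the symmetrization argument of Vapnik and Chervonenkis (1971). Up to constants it follows from known relative deviation bounds (Boucheron et al., 2005), and we include its proof for completeness. Balsubramani et al. (2019) prove uniform convergence of conditional probabilities on clean data. We claim no novelty for these tools. Our contribution is the short route from them to KL's theorems.

## 3. Preliminaries

### 3.1 Fairness-aware learning

An example $(X,A,Y)\sim\mathbb P$ lies in $\mathcal Z=\mathcal X\times\{0,1\}\times\{0,1\}$ and consists of an input, a protected attribute and a label. We treat both fairness notions at once by defining two *groups*, for $a\in\{0,1\}$:

$$
G_a=\{A=a\}\ \text{ (demographic parity)},\qquad G_a=\{A=a,\ Y=1\}\ \text{ (equal opportunity)}.
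$$

Let $p_a=\mathbb P(G_a)$ and assume $0<p_0\le p_1$. KL denote these masses by $P_a$ and $P_{1a}$, respectively. The risk and the unfairness of $h:\mathcal X\to\{0,1\}$ are

$$
\mathcal R(h)=\mathbb P(h(X)\ne Y),\qquad 
\mathcal D(h)=\big|\mathbb P(h(X)=1\mid G_0)-\mathbb P(h(X)=1\mid G_1)\big|.
$$

A learner maps a dataset to an element $\widehat h$ of a hypothesis space $\mathcal H$. As usual, we assume that suprema over $\mathcal H$ are measurable.

### 3.2 Learning against an adversary

A clean sample $S^c$ of $n$ independent examples is drawn from $\mathbb P$, and some of its points are marked. The adversary replaces the marked points arbitrarily, and the learner receives the resulting dataset $S^p$.

For a *malicious* adversary of power $\alpha\in[0,1/2)$, each point is marked with probability $\alpha$, independently of everything else. A *nasty* adversary may choose the marks after seeing $S^c$, provided that their number has distribution $\operatorname{Bin}(n,\alpha)$. Every malicious adversary is therefore nasty.

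Let $m$ be the number of marks, and let $\mathbb P^c$ and $\mathbb P^p$ be the empirical distributions of $S^c$ and $S^p$. The upper bounds use only two properties of the adversary:

$$
m\sim\operatorname{Bin}(n,\alpha),\qquad |\mathbb P^p(C)-\mathbb P^c(C)|\le m/n\quad\text{for every event }C. \tag{1}
$$

The estimates $\widehat{\mathcal R}$ and $\widehat{\mathcal D}$ are defined like $\mathcal R$ and $\mathcal D$, with $\mathbb P^p$ in place of $\mathbb P$. A conditional probability given a null event is set to $0$.

### 3.3 Multi-objective learning

Following KL, we assess a learner in two ways. The first is the weighted objective $L_\lambda=\mathcal R+\lambda\mathcal D$, for a fixed $\lambda\ge0$. The second applies when some $h^*\in\mathcal H$ minimizes both $\mathcal R$ and $\mathcal D$. It is the *excess*

$$
\mathbf L(h)=\big(\mathcal R(h)-\mathcal R(h^*),\ \mathcal D(h)-\mathcal D(h^*)\big).
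$$

We write $\preceq$ for the coordinatewise order.

## 4. Lower bounds

Let $\mathcal X$ be any set with at least four points, and identify four of them with $\{0,1\}^2$. All the lower bounds use $\mathcal H=\{h_1,h_2\}$, where $h_j$ returns the $j$-th bit of these inputs and returns $0$ elsewhere. Fix $\alpha\in[0,1/2)$ and put $\beta=\alpha/(1-\alpha)$. Fix also $0<p_0\le p_1$, with $p_0+p_1=1$ for demographic parity and $p_0+p_1<1$ for equal opportunity.

We say that *the excess $(r,s)$ can be forced* if, for every learner and every $n$, there exist

- a distribution $\mathbb P$ with group masses $p_0,p_1$,
- a hypothesis $h^*\in\mathcal H$ minimizing both $\mathcal R$ and $\mathcal D$, and
- a malicious adversary of power $\alpha$,

such that $\mathbf L(\widehat h)=(r,s)$ with probability at least $1/2$. On this event $L_\lambda(\widehat h)-\min_{\mathcal H}L_\lambda=r+\lambda s$. The proofs for this section are in Appendix A.

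### 4.1 Pareto lower bounds

**Theorem 1.** *For demographic parity, the following excess can be forced, with $\mathcal R(h^*)=0$:*

$$
\left(\min\{\beta,\,2p_0p_1\},\ \min\Big\{\frac{\beta}{2p_0p_1},\,1\Big\}\right).
$$

**Theorem 2.** *For equal opportunity, the following excess can be forced, with $\mathcal R(h^*)=0$:*

$$
\left(\min\{\beta,\,2p_0,\,2(1-p_0-p_1)\},\ \min\Big\{\frac{\beta}{2p_0},\,1,\,\frac{1-p_0-p_1}{p_0}\Big\}\right).
$$

**Discussion.** Suppose that $\beta\le p_0$ and, for equal opportunity, also that $\beta\le2(1-p_0-p_1)$. In this regime both theorems force an excess of at least $(\alpha,\ \alpha/(2p_0))$ at every sample size.

### 4.2 Unfairness at optimal accuracy

**Theorem 3.** *For either fairness notion, the following excess can be forced:*

$$
\left(0,\ \min\Big\{\frac\beta2\Big(\frac1{p_0}+\frac1{p_1}\Big),\,1\Big\}\right).
$$

**Discussion.** The first coordinate says that the returned classifier has optimal risk. The second is at least $\min\{\beta/(2p_0),1\}$. This implies KL's bound $\min\{\alpha/(2p_0),1\}$ for demographic parity and their bound $(1-p_0/p_1)\min\{\beta/(2p_0),1\}$ for equal opportunity. KL suspected that the factor $1-p_0/p_1$, which vanishes for balanced groups, was unnecessary. Theorem 3 confirms this.

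## 5. Upper bounds

Throughout this section, $\mathbb P$ is arbitrary, $\delta\in(0,1)$, and the adversary is any nasty adversary of power $\alpha\in(0,1/2)$. Our irreducible term $\Delta$ is at most KL's term $\Delta_{\mathrm{KL}}$:

$$
\Delta:=\min\Big\{1,\frac{3\alpha}{p_0}\Big\}=\frac{3\alpha}{\max\{p_0,3\alpha\}}\ \le\ \frac{6\alpha}{p_0+3\alpha}=:\Delta_{\mathrm{KL}}. \tag{2}
$$

Theorems 4 and 5 hold for either fairness notion. In them, $\mathcal H$ has finite VC dimension $d\ge1$ (the case $d=0$ is trivial), and

$$
n\ge\max\Big\{\frac{12\log(12/\delta)}{\alpha},\ \frac d2\Big\}. \tag{3}
$$

We abbreviate

$$
\varepsilon=\sqrt{\frac{8d\log(2en/d)+8\log(16/\delta)}{n}},\qquad
\varepsilon_{\mathcal R}=\frac{3\alpha}2+\varepsilon,\qquad
\varepsilon_{\mathcal D}=\Delta+\frac{2\varepsilon}{\sqrt{p_0}}.
$$

The proofs for this section are in Appendix B.

### 5.1 Upper bounds on the $\lambda$-weighted objectives

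**Theorem 4.** *Assume (3), and let $\widehat h$ minimize $\widehat{\mathcal R}+\lambda\widehat{\mathcal D}$ over $\mathcal H$. With probability greater than $1-\delta$,*

$$
L_\lambda(\widehat h)-\inf_{h\in\mathcal H}L_\lambda(h)\ \le\ 2\varepsilon_{\mathcal R}+2\lambda\varepsilon_{\mathcal D}
\ =\ 3\alpha+2\lambda\Delta+\widetilde{\mathcal O}\left(\sqrt{\frac dn}+\lambda\sqrt{\frac d{p_0n}}\right).
$$

Here $\widetilde{\mathcal O}$ suppresses constant and logarithmic factors. By (2), the theorem contains KL's Theorems 5 and 6.

### 5.2 Component-wise upper bounds

The *component-wise learner* with tolerances $\tau_{\mathcal R},\tau_{\mathcal D}$ returns any $h\in\mathcal H$ with

$$
\widehat{\mathcal R}(h)\le\min_{\mathcal H}\widehat{\mathcal R}+\tau_{\mathcal R}
\qquad\text{and}\qquad
\widehat{\mathcal D}(h)\le\min_{\mathcal H}\widehat{\mathcal D}+\tau_{\mathcal D}.
$$

If there is no such $h$, its output is arbitrary.

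**Theorem 5.** *Assume (3), and suppose that some $h^*\in\mathcal H$ minimizes both $\mathcal R$ and $\mathcal D$. If $\tau_{\mathcal R}\ge2\varepsilon_{\mathcal R}$ and $\tau_{\mathcal D}\ge2\varepsilon_{\mathcal D}$, then with probability greater than $1-\delta$ the component-wise learner satisfies*

$$
\mathbf L(\widehat h)\preceq(2\tau_{\mathcal R},\ 2\tau_{\mathcal D}).
$$

KL's learner uses the tolerances

$$
\tau_{\mathcal R}=3\alpha+4\sqrt{\frac{8d\log(en/d)+2\log(16/\delta)}n},\qquad
\tau_{\mathcal D}=2\Delta_{\mathrm{KL}}+32\sqrt{\frac{2d\log(2en/d)+2\log(96/\delta)}{(1-\alpha)p_0n}}.
$$

Both meet the hypothesis. For the first, $n\ge d/2$ gives $(en/d)^3>2$, so $\log(2en/d)\le4\log(en/d)$. For the second, use (2) and compare term by term. The resulting bound is

$$
\mathbf L(\widehat h)\preceq\left(6\alpha+\widetilde{\mathcal O}\Big(\sqrt{d/n}\Big),\ 4\Delta_{\mathrm{KL}}+\widetilde{\mathcal O}\Big(\sqrt{d/(p_0n)}\Big)\right),
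$$

which is the statement of KL's Theorems 7 and 8.

**Fast rates.** For equal opportunity, KL's *fast learner* returns any member of

$$
\mathcal H^*=\Big\{h\in\mathcal H:\ \widehat{\mathcal R}(h)\le\frac{3\alpha}2,\quad \max_a\mathbb P^p(h(X)=0\mid G_a)\le\Delta_{\mathrm{KL}}\Big\}.
$$

Its output is arbitrary if this set is empty.

**Theorem 6.** *Consider equal opportunity. Let $\mathcal H$ be finite and contain some $h^*$ with $\mathcal R(h^*)=0$. Let $\eta\in(0,1)$ and*

$$
n\ge\max\Big\{\frac{12\log(12/\delta)}\alpha,\ \frac{8\log(16/\delta)}{p_0},\ \frac{2\log(8|\mathcal H|/\delta)}{3\eta^2\alpha}\Big\}.
$$

*With probability at least $1-\delta$, the fast learner satisfies*

$$
\mathbf L(\widehat h)\preceq\Big(\frac{3\alpha}{1-\eta},\ \frac{\Delta}{1-\eta}\Big).
$$

KL's Theorem 9 has $2\Delta_{\mathrm{KL}}$ in place of $\Delta$. Its sample size condition implies ours and is of order $\log(|\mathcal H|/\delta)/(\eta^2\alpha p_0)$. In our condition, $1/\alpha$ and $1/p_0$ are no longer multiplied.

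### 5.3 Idea of the upper bounds proofs

Fix a group $G$ and a classifier $h$, and let $c$ be the acceptance rate of $h$ on $G$ in the corrupted sample. The function $(h-c)\mathbf 1_G$ has mean zero on that sample, whatever the adversary has done. Its true mean is $\mathbb P(G)$ times the difference between the true rate and $c$.

Corruption moves the sample mean of this function by at most $m/n$, and sampling error contributes about $\sqrt{\mathbb P(G)d/n}$. Dividing by $\mathbb P(G)$ gives both terms of $\varepsilon_{\mathcal D}$. The argument never asks which points were corrupted, and so it applies to nasty noise.

## 6. Discussion

**Implications.** As $n\to\infty$, the bound of Theorem 4 tends to at most $3\alpha+6\lambda\alpha/p_0$. With the smallest permitted tolerances, the bound of Theorem 5 tends to at most $(6\alpha,\ 12\alpha/p_0)$. In the regime of Section 4.1, these limits match the lower bounds up to absolute constants, which is KL's main result. We have not determined the optimal constants.

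**Other adversarial models.** KL asked whether their lower bounds remain order-optimal when the adversary chooses which points to corrupt. They do: our lower bounds need only a malicious adversary, while our upper bounds hold against every nasty one.

## Appendix A. Lower bounds proofs

For a random bit $U$ defined jointly with $(A,Y)$, write $\mathcal R(U)$ and $\mathcal D(U)$ for the values obtained by putting $U$ in place of $h(X)$.

**Lemma 1.** *Let $U,V,A,Y$ be random bits such that the groups have masses $p_0,p_1$ and $\Pr(U\ne V)\le\beta$. If $r=\mathcal R(V)-\mathcal R(U)$ and $s=\mathcal D(V)-\mathcal D(U)$ are nonnegative, then the excess $(r,s)$ can be forced, with $\mathcal R(h^*)=\mathcal R(U)$.*

*Proof.* Let $\mathbb P_1$ be the law of $((U,V),A,Y)$ and $\mathbb P_2$ the law of $((V,U),A,Y)$. Under $\mathbb P_j$, the hypothesis $h_j$ predicts $U$ and the other hypothesis predicts $V$.

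The two mass functions agree wherever the two input bits are equal. Their pointwise maximum therefore has total mass at most $1+\Pr(U\ne V)\le1/(1-\alpha)$. Hence there is a probability distribution $\mathbb Q$ with $\mathbb Q\ge(1-\alpha)\mathbb P_j$ for both $j$.

When the clean distribution is $\mathbb P_j$, let the adversary replace each marked point by an independent draw from the distribution $(\mathbb Q-(1-\alpha)\mathbb P_j)/\alpha$. If $\alpha=0$, nothing is marked and $\mathbb Q=\mathbb P_j$. For both values of $j$ we get $S^p\sim\mathbb Q^n$. On such a sample the learner returns one of the two hypotheses with probability at least $1/2$. Let $h_j$ be the other one, and take $\mathbb P=\mathbb P_j$ and $h^*=h_j$. ∎

It remains to choose $U$ and $V$. To *flip a bit on mass $t$ of an event* means to negate it on a sub-event of probability $t$, chosen with auxiliary randomness. For demographic parity, let $\Pr(A=a)=p_a$. The groups then do not involve $Y$, so we may specify $Y$ last. For equal opportunity, let $(A,Y)$ equal $(0,1)$, $(1,1)$ and $(0,0)$ with probabilities $p_0$, $p_1$ and $1-p_0-p_1$.

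**Proof of Theorems 1 and 3.** Put $\kappa=1/p_0+1/p_1$ and $t=\min\{\beta/2,\,1/\kappa\}$, so that $t\le p_0\le p_1$. Let $V=A$, and let $U$ be $A$ flipped on mass $t$ of each group. Then $\Pr(U\ne V)=2t\le\beta$, and

$$
\mathcal D(V)-\mathcal D(U)=1-\Big|\frac t{p_0}-\Big(1-\frac t{p_1}\Big)\Big|=\kappa t=\min\{\beta\kappa/2,\,1\}.
$$

For Theorem 1, take $Y=U$. Here $\kappa=1/(p_0p_1)$, $\mathcal R(U)=0$ and $\mathcal R(V)=2t=\min\{\beta,2p_0p_1\}$.

For Theorem 3, take $Y=1$ on both groups, which is automatic for equal opportunity. The flip corrects errors of mass $t$ in $G_0$ and creates errors of mass $t$ in $G_1$. Thus $\mathcal R(U)=\mathcal R(V)$.

In both cases Lemma 1 gives the claim. ∎

**Proof of Theorem 2.** Put $t=\min\{\beta/2,\ p_0,\ 1-p_0-p_1\}$. Let $U=Y$, and let $V$ be $Y$ flipped on mass $t$ of $G_0$ and on mass $t$ of $\{Y=0\}$. Then $\Pr(U\ne V)=2t\le\beta$ and

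$$
\mathcal R(U)=\mathcal D(U)=0,\qquad \mathcal R(V)=2t,\qquad \mathcal D(V)=t/p_0.
$$

Apply Lemma 1. ∎

## Appendix B. Upper bounds proofs

### B.1 Concentration tools

We use two textbook facts.

- **Sauer's lemma** (see Shalev-Shwartz and Ben-David, 2014). A class of VC dimension $d\ge1$ realizes at most $(ek/d)^d$ labelings of any $k\ge d$ points.
- **Chernoff bounds** (see Kearns and Li, 1993). For $B\sim\operatorname{Bin}(n,q)$ and $\eta\in(0,1)$,

$$
\Pr\big(B\ge(1+\eta)qn\big)\le e^{-\eta^2qn/3},\qquad \Pr\big(B\le(1-\eta)qn\big)\le e^{-\eta^2qn/2}.
$$

In particular, $n\ge12\log(12/\delta)/\alpha$ implies

$$
\Pr(m/n>3\alpha/2)\le e^{-\alpha n/12}\le\delta/12. \tag{4}
$$

### B.2 Concentration results

**Lemma 2.** *For probability distributions $P,Q$ and events $E,G$ with $P(G)>0$,*

$$
|Q(E\mid G)-P(E\mid G)|\ \le\ \frac1{P(G)}\ \max_{C\in\{G\cap E,\ G\setminus E\}}|Q(C)-P(C)|.
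$$

*Proof.* Let $c=Q(E\mid G)\in[0,1]$ and

$$
f=(\mathbf 1_E-c)\mathbf 1_G=(1-c)\mathbf 1_{G\cap E}-c\,\mathbf 1_{G\setminus E}.
$$

By the first expression, $\mathbb E_Qf=0$, even if $Q(G)=0$, and $\mathbb E_Pf=P(G)\,(P(E\mid G)-c)$. By the second, $|\mathbb E_Pf-\mathbb E_Qf|$ is at most the maximum in the statement. ∎

The next lemma concerns only ordinary frequencies in the clean sample.

**Lemma 3.** *Let $q=\mathbb P(G)>0$, and let $\mathcal C$ be a class of subsets of $G$ whose indicators realize at most $N$ labelings of any $2n$ points. For $0<t\le1$,*

$$
\Pr\Big(\sup_{C\in\mathcal C}|\mathbb P^c(C)-\mathbb P(C)|>qt\Big)\le2Ne^{-qnt^2/8}.
$$

*Proof.* Let $W$ denote the supremum and put $\theta=t/4$. Write $S^c=(Z_i)_{i\le n}$, take an independent copy $(Z_i')_{i\le n}$, and set $\xi_i(C)=\mathbf 1_C(Z_i)-\mathbf 1_C(Z_i')$. Then $|\xi_i(C)|\le J_i$, where $J_i=\mathbf 1\{Z_i\in G\text{ or }Z_i'\in G\}$. The $J_i$ are independent and have mean at most $2q$. For independent uniform signs $\sigma_i$,

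$$
\mathbb E e^{\theta nW}
\ \le\ \mathbb E\sup_{C\in\mathcal C}\exp\Big(\theta\Big|\sum_i\sigma_i\xi_i(C)\Big|\Big)
\ \le\ 2N\,\mathbb E\prod_i\cosh(\theta J_i)
\ \le\ 2N(1+2q\theta^2)^n.
$$

The first step uses Jensen's inequality and the fact that exchanging $Z_i$ with $Z_i'$ negates $\xi_i$ without changing the joint law. For the second, fix both samples, bound the supremum by a sum over the at most $N$ vectors $\xi(C)$, and use $e^{|x|}\le e^x+e^{-x}$. The third uses $\cosh\theta\le1+\theta^2$ for $0\le\theta\le1$. Markov's inequality now gives

$$
\Pr(W>qt)\le2N\exp(2qn\theta^2-\theta nqt)=2Ne^{-qnt^2/8}.\qquad\blacksquare
$$

**Lemma 4.** *Assume (3). With probability greater than $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
|\widehat{\mathcal R}(h)-\mathcal R(h)|\le\varepsilon_{\mathcal R}\qquad\text{and}\qquad|\widehat{\mathcal D}(h)-\mathcal D(h)|\le\varepsilon_{\mathcal D}.
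$$

*Proof.* Let $(G,E_h)$ be one of the three pairs

$$
(\mathcal Z,\{h(X)\ne Y\}),\qquad(G_0,\{h(X)=1\}),\qquad(G_1,\{h(X)=1\}),
$$

and put $q=\mathbb P(G)$. We claim that, except with probability $\delta/4$,

$$
|\mathbb P^p(E_h\mid G)-\mathbb P(E_h\mid G)|\le\frac m{nq}+\frac{\varepsilon}{\sqrt q}\qquad\text{for all }h\in\mathcal H. \tag{5}
$$

This is trivial if $t=\varepsilon/\sqrt q$ exceeds $1$. Otherwise, apply Lemma 3 to the class of all sets $G\cap E_h$ and $G\setminus E_h$. By Sauer's lemma we may take $N=2(2en/d)^d$, so the failure probability is at most $2Ne^{-n\varepsilon^2/8}=\delta/4$. Outside the failure event, (1) gives $|\mathbb P^p(C)-\mathbb P(C)|\le m/n+qt$ for every $C$ in the class. Lemma 2 then gives (5).

By (4), the three instances of (5) and the bound $m/n\le3\alpha/2$ hold together except with probability at most $3\delta/4+\delta/12<\delta$. The first instance is the bound on the risk. Adding the other two and using $p_0\le p_1$ gives

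$$
|\widehat{\mathcal D}(h)-\mathcal D(h)|\le\frac{3\alpha}{p_0}+\frac{2\varepsilon}{\sqrt{p_0}}.
$$

The left side is also at most $1$, so $3\alpha/p_0$ may be replaced by $\Delta$. ∎

### B.3 Proofs of the upper bound theorems

Theorems 4 and 5 follow from Lemma 4 by the usual comparison of empirical and true objectives, as in KL.

**Proof of Theorem 4.** On the event of Lemma 4, the empirical objective $\widehat L=\widehat{\mathcal R}+\lambda\widehat{\mathcal D}$ is uniformly within $\rho=\varepsilon_{\mathcal R}+\lambda\varepsilon_{\mathcal D}$ of $L_\lambda$. Hence, for every $h\in\mathcal H$,

$$
L_\lambda(\widehat h)\le\widehat L(\widehat h)+\rho\le\widehat L(h)+\rho\le L_\lambda(h)+2\rho.\qquad\blacksquare
$$

**Proof of Theorem 5.** Work on the event of Lemma 4, and let $F$ be either $\mathcal R$ or $\mathcal D$. For every $h\in\mathcal H$,

$$
\widehat F(h^*)\le F(h^*)+\varepsilon_F\le F(h)+\varepsilon_F\le\widehat F(h)+2\varepsilon_F\le\widehat F(h)+\tau_F.
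$$

So $h^*$ passes both of the learner's tests, and therefore the output $\widehat h$ passes them too. It follows that

$$
F(\widehat h)\le\widehat F(\widehat h)+\varepsilon_F\le\widehat F(h^*)+\tau_F+\varepsilon_F\le F(h^*)+2\tau_F.\qquad\blacksquare
$$

**Proof of Theorem 6.** For equal opportunity, $\mathcal D(h)$ is the absolute difference of two false negative rates, and every false negative is an error. Thus every $h$ satisfies

$$
\mathcal D(h)\le\max_a\mathbb P(h(X)=0\mid G_a)\le\min\{1,\ \mathcal R(h)/p_0\}.
$$

It therefore suffices to show that $\mathcal R(\widehat h)\le3\alpha/(1-\eta)$. The Chernoff bounds and the three conditions on $n$ give the following.

1. We have $m/n\le3\alpha/2$, except with probability $\delta/12$.
2. We have $\mathbb P^c(G_a)\ge p_0/2$ for both $a$, except with probability $2e^{-p_0n/8}\le\delta/8$.
3. Every $h$ with $\mathcal R(h)>3\alpha/(1-\eta)$ has $\mathbb P^c(h(X)\ne Y)>3\alpha$, except with probability $|\mathcal H|e^{-3\eta^2\alpha n/2}\le\delta/8$.

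The failure probabilities sum to less than $\delta$, so assume that all three statements hold. Almost surely $h^*$ makes no error on $S^c$. By (1), $\widehat{\mathcal R}(h^*)\le3\alpha/2$. Lemma 2 with $P=\mathbb P^c$ and $Q=\mathbb P^p$ gives

$$
\mathbb P^p(h^*(X)=0\mid G_a)\le\min\Big\{1,\ \frac{m/n}{\mathbb P^c(G_a)}\Big\}\le\Delta\le\Delta_{\mathrm{KL}}.
$$

Hence $h^*\in\mathcal H^*$, so the learner returns some $\widehat h\in\mathcal H^*$. By (1) again, $\mathbb P^c(\widehat h(X)\ne Y)\le\widehat{\mathcal R}(\widehat h)+m/n\le3\alpha$. The third statement now gives $\mathcal R(\widehat h)\le3\alpha/(1-\eta)$. ∎
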